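\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{lmodern}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\xc}[1]{\par\vspace{.1cm}\noindent{\em #1}}
\newcommand{\head}[1]{\par\vspace{.1cm}\noindent{\bf #1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Triangularization of super-linearizable systems]{On the undecidability of triangularization for super-linearizable systems in large dimension}
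\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The weighted dependency graph (WDG) condition is a checkable sufficient condition for super-linearizability. We prove that, in every sufficiently large dimension, no algorithm decides whether a super-linearizable system with rational coefficients can be made to satisfy it by a change of variables, be it tame, polynomial or smooth. In large dimension, the triangularizability of locally nilpotent derivations is likewise undecidable over every field of characteristic zero. We then show that super-linearizable systems on $\R^3$ can need arbitrarily many observables to be lifted to a WDG system, when the graph of the observables is required to be invariant. Finally, we construct a triangular derivation whose image has an undecidable membership problem, and show that polynomial conjugacy of WDG systems is undecidable in a fixed large dimension.
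\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a polynomial vector field, with associated system
\begin{equation}\label{eq:main}
\dot x=f(x),\qquad x\in\R^n.
\end{equation}
The system is {\em super-linearizable} if it becomes linear once finitely many polynomial observables are adjoined to the state. Belabbas and Chen~\cite{BC} gave a sufficient condition for this property which can be read off the Jacobian of $f$, the {\em WDG condition}. Harshana and Belabbas~\cite{HB} observed that this condition is not preserved by polynomial automorphisms, and raised three questions. Can every super-linearizable system be made to satisfy it by an automorphism? Does it have a version that is invariant under automorphisms? Can it be restored by adjoining a {\em few} observables?

For polynomial automorphisms, a classical example answers the first question in the negative. The trajectories of
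\begin{equation}\label{eq:bass}
\left\{\begin{aligned}
\dot x_1&=0\\
\dot x_2&=x_1(x_1x_3+x_2^2)\\
\dot x_3&=-2x_2(x_1x_3+x_2^2)
\end{aligned}\right.
\end{equation}
are quadratic in time, so this system is super-linearizable. Bass~\cite{Bass} proved that no polynomial automorphism makes it triangular. By Lemma~\ref{lem:cascade} below, none makes it satisfy the WDG condition.

The example leaves open how far the WDG condition can reach: {\em Can one recognize the systems that satisfy it in suitable coordinates? And do the remaining systems satisfy it after a bounded increase in dimension?} These are the problems studied here.

\head{Cascades and Triangular Systems.}
Both problems have an algebraic form. System~\eqref{eq:main} is super-linearizable exactly when the derivation $\cL_f=\sum_i f_i\,\partial/\partial x_i$ is locally finite; see~\cite{BC,Bel}. This property is invariant under all polynomial automorphisms. The WDG condition says that the system is a cascade of linear blocks, each driven polynomially by the preceding ones. When $\cL_f$ is locally nilpotent, finding coordinates in which the WDG condition holds is therefore the triangularization problem for actions of the additive group on affine space.

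\head{Our Contribution.}
The main result is that the recognition problem is undecidable in all sufficiently large dimensions, even for systems whose trajectories are straight lines traversed at constant speed. For one family of such systems, tame automorphisms, polynomial automorphisms and smooth diffeomorphisms all give the same undecidable problem (Theorem~\ref{thm:real}). Thus the smallest invariant class containing the WDG systems has no checkable description. For polynomial automorphisms, undecidability holds over every field of characteristic zero and within a single pencil of vector fields (Theorem~\ref{thm:pencil}).

The second result concerns observables. We give explicit super-linearizable systems on $\R^3$ for which the least dimension of a WDG flow containing them as a closed invariant subset is arbitrarily large, even if the embedding is only continuous (Theorem~\ref{thm:lift}). Hence no bounded number of observables suffices if the added coordinates must remain functions of the state. If they are only initialized as functions of the state, then $3n+3$ of them always suffice (Proposition~\ref{prop:upper}).

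The third result is that, in a fixed large dimension, one cannot decide whether two triangular systems are related by a polynomial automorphism. The proof yields a single triangular $f$ for which the polynomial solvability of $\cL_fU=b$ is undecidable (Theorem~\ref{thm:conj}).

\head{Related Works.}
In the plane, locally nilpotent derivations are triangularizable~\cite{Ren}, and the normal forms of polynomial flows~\cite{BM} are cascades. Popov~\cite{Popov} extended example~\eqref{eq:bass} to all $n\ge3$. Criteria for triangularizability were given by Freudenburg~\cite{Fr} and Daigle~\cite{Daigle}, and Barkatou, El Houari and El Kahoui~\cite{BEE} gave an algorithm in dimension three. For discrete-time systems in any dimension, Hark, Frohn and Giesl~\cite{HFG} give a procedure that finds a triangularizing automorphism whenever one exists. We know of no earlier undecidability result for triangularization. The examples in Theorem~\ref{thm:lift} are derivations of rank two, a class for which an iterative construction is developed in~\cite{DG}.

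Images and conjugacy classes of triangular maps in low dimension are studied in~\cite{Mau}. Membership in the image of a locally nilpotent derivation can be tested when finitely many generators of its kernel are known~\cite[\S1.4]{vdE}.

Our sources of undecidability are the word problem~\cite{Rot}, Hilbert's tenth problem~\cite{Mat}, and Denef's transfer of the latter to polynomial rings~\cite{Denef}. The passage from continuous to polynomial solutions uses a theorem of Mah\'e~\cite{Mahe86,Mahe90}. The proof of Theorem~\ref{thm:conj} borrows two further ideas. Integers are encoded as exponents of monomials, as in~\cite{Adler,DL}, and the derivation is modeled on Roberts' counterexample to Hilbert's fourteenth problem~\cite{Rob}.

\head{Notation and Conventions.}
Throughout, $\K$ is a field of characteristic zero, and smooth means $C^\infty$. We write $e^{tf}$ for the flow of $f$ and $\Pi_n$ for the projection on the first $n$ coordinates. A change of variables $\phi$ {\em transforms $f$ into $F$} if $D\phi\cdot f=F\circ\phi$. The field $f\oplus0_k$ is obtained from $f$ by adjoining $k$ variables with zero derivative. As in~\cite{HB}, $\cS_n$ is the set of super-linearizable polynomial vector fields on $\R^n$, and $\cW_n$ is the subset satisfying the WDG condition. An automorphism is {\em elementary} if it adds to one variable a polynomial in the others, and {\em tame} if it is a composition of affine and elementary automorphisms. Inputs to algorithms always have rational coefficients.

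\section{Background and Statement of the main results}

We first define the normal forms under study.

\begin{definition}[WDG condition~\cite{BC}]
The weighted dependency graph of a polynomial vector field $f$ has nodes $1,\dots,n$, and an edge from $j$ to $i$ with weight $\partial f_i/\partial x_j$ whenever this polynomial is nonzero. The {\em WDG condition} holds if the product of the weights along each cycle is constant.
\end{definition}

\begin{definition}[Cascades and triangular systems]
A {\em cascade} is a system whose variables split into blocks $y^{(1)},\dots,y^{(\ell)}$ with
\begin{equation}\label{eq:cascade}
\dot y^{(i)}=A_i\,y^{(i)}+g_i(y^{(1)},\dots,y^{(i-1)}),
\end{equation}
where the matrices $A_i$ are constant and the maps $g_i$ are polynomial. In a {\em smooth cascade}, the $g_i$ are only required to be smooth. A cascade is {\em triangular} if all the $A_i$ vanish.
\end{definition}

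The systems in the first two theorems satisfy $\cL_ff=0$, that is, $\ddot x=0$. They are locally nilpotent, and they are super-linearized by the observables $p=f$.

\begin{theorem}\label{thm:real}
There are an integer $n$ and a computable sequence $f_1,f_2,\dots$ of polynomial vector fields on $\R^n$, with rational coefficients and with $\cL_{f_\nu}f_\nu=0$, such that the following are equivalent for each $\nu$:
\begin{enumerate}
\item a tame automorphism transforms $f_\nu$ into a triangular system;
\item a polynomial automorphism transforms $f_\nu$ into an element of $\cW_n$;
\item for some $k\ge0$, a smooth diffeomorphism of $\R^{n+k}$ transforms $f_\nu\oplus0_k$ into a smooth cascade.
\end{enumerate}
The set of $\nu$ for which these statements hold is undecidable.
\end{theorem}

If only polynomial automorphisms are allowed, the degree can be fixed as well, and the field is arbitrary.

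\begin{theorem}\label{thm:pencil}
There are polynomial vector fields $f^0,f^1$ in $n$ variables with integer coefficients, for some $n$, and an undecidable set $\cU$ of positive integers, such that $f_\nu=f^0+\nu f^1$ satisfies $\cL_{f_\nu}f_\nu=0$ and the following holds for every $\nu\ge1$ and every field $\K$ of characteristic zero. If $\nu\in\cU$, a tame automorphism of $\K^n$ transforms $f_\nu$ into a triangular system. If $\nu\notin\cU$, no polynomial automorphism of $\K^{n+k}$, for any $k\ge0$, transforms $f_\nu\oplus0_k$ into a cascade.
\end{theorem}

Since $k$ is arbitrary, both theorems give undecidability in every dimension from $n$ on.

\subsection{Lifts satisfying the WDG condition}

Two notions of lift must be distinguished. The first is that of~\cite[Definition 1]{HB}, extended to continuous observables.

\begin{definition}[Lifts and invariant lifts]
Let $f\in\cS_n$ and let $p:\R^n\to\R^k$ be continuous. A vector field $F\in\cW_{n+k}$ is a {\em WDG lift} of $f$ by the $k$ observables $p$ if
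$$\Pi_n\,e^{tF}(x,p(x))=e^{tf}x\quad\text{for all $x$ and all $t\ge0$.}$$
The lift is {\em invariant} if, moreover, $e^{tF}(x,p(x))=(e^{tf}x,\,p(e^{tf}x))$.
\end{definition}

Adjoining observables and expressing their time derivatives in terms of the enlarged state always produces an invariant lift. The stabilizing observables of~\cite{HB} are of this kind.

\begin{theorem}\label{thm:lift}
For each $m\ge2$ there is $f\in\cS_3$, with integer coefficients and of degree $3^m-1$, with the following properties.
\begin{enumerate}
\item It has an invariant WDG lift by $m-1$ polynomial observables.
\item If $F\in\cW_N$ and $h:\R^3\to\R^N$ is a proper continuous map with $h\circ e^{tf}=e^{tF}\circ h$ for all $t$, then $N\ge m+1$.
\end{enumerate}
In particular, every invariant WDG lift of $f$ uses at least $m-2$ observables, and for $m\ge3$ the flow of $f$ is not topologically conjugate to that of any element of $\cW_3$.
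\end{theorem}

The next statement is elementary. It shows that Theorem~\ref{thm:lift} has no analogue for transforms of WDG systems, or for lifts that are not invariant.

\begin{proposition}\label{prop:upper}
\begin{enumerate}
\item If a polynomial automorphism transforms $f$ into an element of $\cW_n$, then $f$ has an invariant WDG lift by $n$ polynomial observables.
\item Every $f\in\cS_n$ has a WDG lift, in general not invariant, by at most $3n+3$ polynomial observables.
\end{enumerate}
\end{proposition}

\subsection{Conjugacy of WDG systems}

Given a vector field $f$ and a polynomial $b$ on $\K^n$, let $(f,b)$ denote the system $\dot x=f(x)$, $\dot x_{n+1}=b(x)$. The {\em rank} of a vector field~\cite{Fr} is the least number of nonzero components it can have after transformation by a polynomial automorphism.

\begin{theorem}\label{thm:conj}
There are a triangular vector field $f$ and a computable sequence of polynomials $b_1,b_2,\dots$, all in the same variables and with rational coefficients, and an undecidable set $\cU$, such that the following are equivalent over every field $\K$ of characteristic zero:
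\begin{enumerate}
\item $\nu\in\cU$;
\item the equation $\cL_fU=b_\nu$ has a polynomial solution $U$;
\item an elementary automorphism transforms $(f,b_\nu)$ into $(f,0)$;
\item a polynomial automorphism transforms $(f,b_\nu)$ into $(f,0)$;
\item $(f,b_\nu)$ and $(f,0)$ have the same rank.
\end{enumerate}
\end{theorem}

Call an automorphism {\em triangular} if it has the form $y_i\mapsto c_iy_i+g_i(y_1,\dots,y_{i-1})$. Passing to time-one maps gives the following.

\begin{corollary}\label{cor:maps}
Let $\K$ have characteristic zero. Each of the following problems, for automorphisms with rational coefficients, is undecidable in some fixed dimension $n$: whether an automorphism of $\K^n$ is conjugate to a triangular one, and whether two triangular automorphisms of $\K^n$ are conjugate. The same holds if the conjugating automorphism is required to be tame.
\end{corollary}

\section{Proof of the main results}

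We begin by relating the two definitions above. The first assertion of the lemma is contained in the proof of~\cite[Theorem 1]{BC}.

\begin{lemma}\label{lem:cascade}
A polynomial vector field satisfies the WDG condition if and only if it is a cascade. A locally nilpotent cascade becomes triangular after a linear change of variables.
\end{lemma}

\begin{proof}
A product of nonzero polynomials is constant only if each factor is constant. So the WDG condition says that all edges inside strongly connected components have constant weights. Ordering these components compatibly with the remaining edges gives~\eqref{eq:cascade}. Conversely, every cycle in the graph of~\eqref{eq:cascade} stays inside one block.

For a cascade $F$, the difference $\cL_F^ky^{(i)}-A_i^ky^{(i)}$ depends only on the earlier blocks. If $F$ is locally nilpotent, each $A_i$ is thus nilpotent, and is strictly lower triangular in a suitable basis.
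\end{proof}

The next proposition turns any system of polynomial equations into a triangularization problem. Let $\Sigma$ be a finite system of polynomial equations with coefficients in $\Q[\theta]$, where $\theta=(\theta_1,\dots,\theta_d)$ are parameters.

\begin{proposition}\label{prop:dict}
From $\Sigma$ one can compute a polynomial vector field $f=f_\Sigma$, with rational coefficients and with $\cL_ff=0$, such that for every $k\ge0$:
\begin{enumerate}
\item if $\Sigma$ has a solution in $\K[\theta]$, a tame automorphism over $\K$ transforms $f$ into a triangular system;
\item if a polynomial automorphism over $\K$ transforms $f\oplus0_k$ into a cascade, then $\Sigma$ has a solution in $\K[\theta]$;
\item if a smooth diffeomorphism transforms $f\oplus0_k$ into a smooth cascade, then $\Sigma$ has a solution in continuous real functions of $\theta\in\R^d$.
\end{enumerate}
The dimension $n$ of $f$ depends only on $d$, the numbers of equations and unknowns, and a bound on the degree of the equations in the unknowns.
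\end{proposition}

\xc{Construction of $f_\Sigma$.}
Introduce an unknown for each nonconstant monomial within the degree bound, together with the quadratic equations defining these unknowns. This gives an equivalent system of degree at most two in unknowns $\xi=(\xi_1,\dots,\xi_r)$. With $\hat\xi=(1,\xi_1,\dots,\xi_r)^\top$, each equation reads $\hat\xi^\top B\hat\xi=0$. We choose $B$ so that each of its entries is $0$, $\pm1$ or a coefficient of $\Sigma$. Now replace the left factor $\hat\xi$ by a second copy $\hat\eta$, and add the equations $\xi_i-\eta_i=0$. We obtain a bilinear system
\begin{equation}\label{eq:bilinear}
\hat\eta^\top B_l(\theta)\,\hat\xi=0,\qquad l=1,\dots,L.
\end{equation}
Over any commutative $\Q[\theta]$-algebra, \eqref{eq:bilinear} forces $\xi=\eta$, and it is solvable if and only if $\Sigma$ is.

The state variables of $f_\Sigma$ are $\theta$, $s=(s_1,s_2)$, $u=(u_0,\dots,u_L)$, and two vectors $x=(x_1,x_2,\tilde x)$ and $y=(y_1,y_2,\tilde y)$ with $\tilde x,\tilde y$ of length $r$. Set
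$$
a=\begin{bmatrix}s_1\\ s_2\\ 0_r\end{bmatrix},\qquad
\pi=\begin{bmatrix}s_2&-s_1&0\\ 0&0&I_r\end{bmatrix},\qquad
B(u)=\sum_{l=1}^Lu_lB_l,
$$
and define $f_\Sigma$ by
\begin{equation}\label{eq:fsigma}
\dot\theta=0,\quad \dot s=0,\quad \dot u=0,\qquad
\dot x=u_0\,aa^\top y,\qquad \dot y=\pi^\top B(u)\,\pi x.
\end{equation}
Since $\pi a=0$, we have $\ddot x=\ddot y=0$, so that $\cL_ff=0$.

Fix $k$, put $M=n+k$, and order the variables of $f\oplus0_k$ so that $x$ and $y$ come first. Define $M\times M$ matrices over $\Q[\theta,s]$ by
$$N_0(x,y,*)=(aa^\top y,0,0),\qquad N_l(x,y,*)=(0,\pi^\top B_l\pi x,0)\quad(1\le l\le L).$$
Then $N_0=\alpha\beta$, where $\alpha$ is the column $(a,0,0)$ and $\beta$ is the row $(0,a^\top,0)$. The next lemma extracts a solution of~\eqref{eq:bilinear} from any simultaneous triangularization of the $N_l$.

\begin{lemma}\label{lem:flag}
Let $A$ be a $\Q[\theta]$-algebra which is an integral domain. Let $T\in GL_M(A[[s_1,s_2]])$ be such that $TN_lT^{-1}$ is strictly lower triangular for $0\le l\le L$. For $0\le j\le M$ put $E_j=T^{-1}J_jT$, where $J_j$ is the coordinate projection onto the last $j$ coordinates. Let $\xi^{(j)}\in A^r$ be the coefficient of the monomial $s_2$ in the $\tilde x$-part of the first column of $E_j$. Call $j$ {\em admissible} if
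$$E_j\alpha=\alpha\quad\text{and}\quad\beta E_j=0.$$
Then an admissible index exists, the vector $\xi^{(j)}$ is the same for all admissible $j$, and $\xi=\eta=\xi^{(j)}$ solves~\eqref{eq:bilinear} for these $j$.
\end{lemma}

\begin{proof}
Strict triangularity gives
\begin{equation}\label{eq:flag}
(I-E_{j'})N_lE_j=0\quad\text{whenever } j'\ge j-1.
\end{equation}
Let $j$ be the largest index with $\beta E_j=0$. It exists and is less than $M$, because $E_0=0$ and $E_M=I$. By~\eqref{eq:flag}, the product of the column $(I-E_j)\alpha$ and the nonzero row $\beta E_{j+1}$ vanishes. As $A[[s_1,s_2]]$ is a domain, $(I-E_j)\alpha=0$. So $j$ is admissible.

Now let $j\le j'$ be admissible. Write $\alpha=s_1e+s_2e'$, where $e,e'$ are the first two basis vectors. From $(E_j-I)\alpha=0$ we see that $s_2$ divides $s_1(E_j-I)e$, and hence divides $(E_j-I)e$. Thus $E_je=e+s_2z$ for some column $z$. Denoting $x$-parts by a subscript,
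$$\pi\,(E_je)_x=s_2\,\Xi,\qquad\text{where }\ \Xi=(1,0,\dots,0)^\top+\pi z_x.$$
The first row of $\pi$ vanishes at $s=0$, so $\Xi|_{s=0}=\hat\xi^{(j)}$.

Let $\epsilon$ be the row that selects the coordinate $y_1$. In the same way, $\beta E_{j'}=0$ implies $\epsilon(I-E_{j'})=\epsilon+s_2z'$ for some row $z'$, and
$$\big(\epsilon(I-E_{j'})\big)_y\,\pi^\top=s_2\,H^\top,\qquad\text{where }\ H^\top=(1,0,\dots,0)+z'_y\pi^\top.$$
Here $H|_{s=0}=\hat\eta^{(j')}$ for a vector $\eta^{(j')}\in A^r$ that depends only on $j'$. For $l\ge1$, equation~\eqref{eq:flag} gives
$$0=\epsilon(I-E_{j'})N_lE_je=s_2^2\,H^\top B_l\,\Xi.$$
Dividing by $s_2^2$ and setting $s=0$ shows that $(\xi^{(j)},\eta^{(j')})$ solves~\eqref{eq:bilinear}. In particular $\xi^{(j)}=\eta^{(j')}$. The same argument for the pair $(j',j')$ gives $\xi^{(j')}=\eta^{(j')}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dict}]
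{\em Item 1.} Let $\xi=\eta\in\K[\theta]^r$ solve~\eqref{eq:bilinear}, and put $\sigma=s_2x_1-s_1x_2$. Replace the variables $\tilde x,y_1,y_2$ by
$$X=\tilde x-\sigma\xi,\qquad Y_1=y_1+s_2\,\xi^\top\tilde y,\qquad Y_2=y_2-s_1\,\xi^\top\tilde y.$$
This is a composition of elementary automorphisms. We have $\pi x=\sigma\hat\xi+(0,X)$ and $a^\top y=s_1Y_1+s_2Y_2$. Write $B(u)\pi x=(c_0,\tilde c)$, so that $\dot y=(s_2c_0,-s_1c_0,\tilde c)$. Because $\hat\xi^\top B(u)\hat\xi=0$, the quantity
$$\kappa:=c_0+\xi^\top\tilde c=\hat\xi^\top B(u)\,\pi x=\hat\xi^\top B(u)\,(0,X)$$
depends only on $\theta,u,X$. The system becomes
$$\dot X=0,\quad (\dot Y_1,\dot Y_2)=\kappa\,(s_2,-s_1),\quad (\dot x_1,\dot x_2)=u_0(s_1Y_1+s_2Y_2)(s_1,s_2),\quad \dot{\tilde y}=\tilde c.$$
Since $\tilde c$ does not involve $y$, this is triangular for the order $(\theta,s,u)$, $X$, $(Y_1,Y_2)$, $(x_1,x_2)$, $\tilde y$.

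\xc{Items 2 and 3.} Let $\phi$ transform $f\oplus0_k$ into a polynomial or smooth cascade $F$. Consider the points at which $x$, $y$ and the $k$ added variables vanish. They are equilibria, parametrized by $(\theta,s,u)$, and the Jacobian of $f\oplus0_k$ at such a point is $N=\sum_{l=0}^Lu_lN_l$. Note that $N^2=0$. Let $T(\theta,s,u)$ be the Jacobian of $\phi$ at the same point. Differentiating the relation $D\phi\cdot(f\oplus0_k)=F\circ\phi$ there shows that $TNT^{-1}$ is a value of the Jacobian of $F$.

This Jacobian is block lower triangular, with the constant diagonal blocks $A_i$. Hence the $A_i$ are nilpotent. After composing $\phi$ with a linear map that preserves the blocks, we may assume that $TNT^{-1}$ is strictly lower triangular for all $(\theta,s,u)$. Differentiate with respect to $u_l$ at $u=0$, where $N$ vanishes. With $T_0=T(\theta,s,0)$, we find that every $T_0N_lT_0^{-1}$ is strictly lower triangular.

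If $\phi$ is a polynomial automorphism, then $T_0\in GL_M(\K[\theta,s])$. Lemma~\ref{lem:flag} with $A=\K[\theta]$ proves item 2.

If $\phi$ is smooth, fix $\theta\in\R^d$ and apply Lemma~\ref{lem:flag}, with $A=\R$, to the Taylor series of $T_0(\theta,\cdot)$ at $s=0$. The Taylor coefficients of each $E_j$ depend continuously on $\theta$. Hence $\theta\mapsto\xi^{(j)}(\theta)$ is continuous, and the set $Z_j$ of those $\theta$ for which $j$ is admissible is closed. By the lemma, the finitely many sets $Z_j$ cover $\R^d$, and $\xi^{(j)}=\xi^{(j')}$ on $Z_j\cap Z_{j'}$. The restrictions $\xi^{(j)}|_{Z_j}$ therefore glue to a continuous solution of~\eqref{eq:bilinear}. This proves item 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

We need equations for which continuous and polynomial solvability coincide and are undecidable. The following lemma, proved in Appendix~\ref{app:word}, provides them.

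\begin{lemma}\label{lem:word}
Let $\Gamma$ be a finitely presented group. From a word $w$ in its generators one can compute an equation $\Sigma_w$ with coefficients in $\Q[\theta_1,\theta_2,\theta_3]$ such that:
\begin{enumerate}
\item if $w=1$ in $\Gamma$, then $\Sigma_w$ has a solution in $\R[\theta]$;
\item if $\Sigma_w$ has a solution in continuous real functions on $\R^3$, then $w=1$ in $\Gamma$.
\end{enumerate}
The number of unknowns, and a bound on the degree in the unknowns, do not depend on $w$.
\end{lemma}

By the Novikov--Boone theorem~\cite[Chapter 12]{Rot}, we may take $\Gamma$ with unsolvable word problem. Enumerate the words as $w_1,w_2,\dots$, and let $f_\nu$ be the vector field that Proposition~\ref{prop:dict} attaches to $\Sigma_{w_\nu}$. Its dimension does not depend on $\nu$.

The implications $(1)\Rightarrow(2)\Rightarrow(3)$ of the theorem follow from Lemma~\ref{lem:cascade}. If (3) holds, then $\Sigma_{w_\nu}$ has a continuous solution, so $w_\nu=1$. If $w_\nu=1$, then $\Sigma_{w_\nu}$ has a polynomial solution, so (1) holds. Each of the three statements is thus equivalent to $w_\nu=1$. \qed

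\subsection{Proof of Theorem~\ref{thm:pencil}}

By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, there are an undecidable set $\cU$ of positive integers and an integer polynomial $P$ such that a positive integer $\nu$ lies in $\cU$ if and only if $P(\nu,a_1,\dots,a_m)=0$ has a solution in $\Z^m$. Denef~\cite[\S2]{Denef} showed that, as $(X,Y)$ ranges over the solutions of $X^2-(\theta^2-1)Y^2=1$ in the one-variable ring $\K[\theta]$, the value $Y(1)$ ranges over exactly $\Z$. Consequently the system
$$X_i^2-(\theta^2-1)Y_i^2=1\quad(1\le i\le m),\qquad P(Z,Y_1,\dots,Y_m)=(\theta-1)W,\qquad Z=\nu$$
has a solution in $\K[\theta]$ if and only if $\nu\in\cU$. Its coefficients lie in $\Z[\theta]$ and are affine in $\nu$. The vector field~\eqref{eq:fsigma} attached to it therefore has the form $f^0+\nu f^1$ with integer coefficients. Items 1 and 2 of Proposition~\ref{prop:dict} finish the proof. \qed

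\subsection{Proof of Theorem~\ref{thm:lift}}

The obstruction is dynamical. A trajectory may leave a bounded region and come back to it on several widely separated time scales. We show that in a cascade the number of such scales is limited by the dimension, whatever the degree.

\begin{lemma}\label{lem:scales}
Let $F\in\cW_N$ and let $y^\nu:\R\to\R^N$, $\nu\ge1$, be trajectories of $F$. Let $t^\nu_1,\dots,t^\nu_N$ be positive numbers with $t_1^\nu\to\infty$ and $t^\nu_{j+1}\ge(t^\nu_j)^2$. If the points $y^\nu(0)$ and $y^\nu(\pm t_j^\nu)$ are bounded uniformly in $\nu$, then $y^\nu$ is bounded on $[-t_1^\nu/2,\,t_1^\nu/2]$ uniformly in $\nu$.
\end{lemma}

\begin{proof}
We drop the index $\nu$; ``bounded'' always means uniformly in $\nu$. By Lemma~\ref{lem:cascade}, a complex linear change of variables brings the system to the form
$$\dot y_i=\lambda_iy_i+g_i(y_1,\dots,y_{i-1}),\qquad i=1,\dots,N,$$
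with $\lambda_i\in\C$ and $g_i$ polynomial. Put $t_{N+1}=t_N^2$ and $I_j=[-t_j/2,t_j/2]$. We may assume $t_1\ge2$, so that $[-t_j,t_j]\subset I_{j+1}$.

Call a sequence of continuous functions $\varepsilon$ {\em negligible on $I_j$} if $\sup_{I_j}|\varepsilon|=O(t_j^{-k})$ for every $k$. Let $\cC_j$ be the set of sequences of functions on $I_j$ of the form
$$\sum_{\omega\in\Omega}e^{\omega t}\,Q_\omega(t/t_j)+\varepsilon(t).$$
Here $\Omega$ is a finite subset of the imaginary axis, independent of $\nu$; the $Q_\omega$ are polynomials with bounded degrees and bounded coefficients; and $\varepsilon$ is negligible on $I_j$. The set $\cC_j$ is an algebra containing the constants, its elements are bounded on $I_j$, and restriction maps $\cC_{j+1}$ into $\cC_j$.

\xc{Claim.} If $\dot y=\lambda y+g$ with $\lambda\in\C$ fixed and $g\in\cC_{j+1}$, and if $y(0)$ and $y(\pm t_j)$ are bounded, then $y\in\cC_j$.

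Write $T=t_{j+1}$. A forcing term $e^{\omega t}Q(t/T)$ with $\omega\ne\lambda$ has the particular solution
$$e^{\omega t}\sum_{k\ge0}\frac{(-1)^k\,Q^{(k)}(t/T)}{(\omega-\lambda)^{k+1}\,T^{k}},$$
which lies in $\cC_{j+1}$. Subtracting these solutions from $y$ preserves the hypotheses. We may thus assume that $g=e^{\lambda t}Q(t/T)+\varepsilon$, where $Q=0$ unless $\operatorname{Re}\lambda=0$.

If $\operatorname{Re}\lambda<0$, integrating from $-t_j$ gives, for $t\in I_j$,
$$|y(t)|\le e^{(\operatorname{Re}\lambda)\,t_j/2}\,|y(-t_j)|+|\operatorname{Re}\lambda|^{-1}\sup_{I_{j+1}}|\varepsilon|.$$
So $y$ is negligible on $I_j$. The case $\operatorname{Re}\lambda>0$ is symmetric.

If $\operatorname{Re}\lambda=0$, write $Q(\tau)=\sum_kc_k\tau^k$. For $|t|\le t_j$,
$$e^{-\lambda t}y(t)=y(0)+\sum_{k\ge0}\frac{c_k\,t_j^{k+1}}{(k+1)\,T^k}\Big(\frac t{t_j}\Big)^{k+1}+\int_0^te^{-\lambda\tau}\varepsilon(\tau)\,d\tau.$$
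The integral is $O(t_j^{-k})$ for every $k$. The coefficients with $k\ge1$ in the sum are bounded, because $T^k\ge t_j^{2k}\ge t_j^{k+1}$. Evaluating at $t=t_j$ then shows that the coefficient with $k=0$ is bounded too. This proves the claim.

The constant $g_1$ lies in $\cC_{N+1}$. By the claim and induction, $y_1,\dots,y_i\in\cC_{N+1-i}$ for each $i$. Taking $i=N$ proves the lemma.
\end{proof}

\xc{The systems.} Let $P(y)=3y-y^3$, $a_j=3^{j-1}$, and $A_j=a_1+\dots+a_j=(3^j-1)/2$. Define polynomials in $(x,y,z)$ by the H\'enon-type recursion
\begin{equation}\label{eq:henon}
q_0=x,\qquad q_1=y,\qquad q_{j+1}=P(q_j)-z^{a_j}q_{j-1}\quad(1\le j\le m).
\end{equation}
Put $H=q_{m+1}$ and $f=(\partial H/\partial y,\,-\partial H/\partial x,\,0)$. The part of top degree of $H$ is $\pm y^{3^m}$, so $f$ has degree $3^m-1$.

\xc{Proof of item 1.} By~\eqref{eq:henon}, the Jacobian determinant of $(q_j,q_{j+1})$ with respect to $(x,y)$ equals $z^{A_j}$. Hence $\dot q_{m+1}=0$ and $\dot q_m=z^{A_m}$. Differentiating~\eqref{eq:henon} gives $z^{a_j}\dot q_{j-1}=P'(q_j)\dot q_j-\dot q_{j+1}$. By descending induction on $j$, there are polynomials $G_j$ such that
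$$\dot q_j=z^{A_j}\,G_j(z,q_m,\dots,q_{j+1}),\qquad 0\le j\le m.$$
Together with $\dot z=0$, this is a triangular system in $z,q_m,\dots,q_0$. It is an invariant WDG lift of $f$ by the observables $q_2,\dots,q_m$. In particular $\cL_f$ is locally nilpotent, and $f\in\cS_3$.

\xc{Proof of item 2.} For $z>0$, let $\gamma_z$ be the trajectory with $\gamma_z(0)=(0,0,z)$. All the $q_j$ vanish at this point. For fixed $z>0$, the map $(x,y)\mapsto(q_m,q_{m+1})$ is a bijection of $\R^2$ by~\eqref{eq:henon}. So $\gamma_z$ passes through every point of height $z$ at which $H=0$, and it does so at time $q_m/z^{A_m}$.

We have $P(2\sin\vartheta)=2\sin3\vartheta$. At $z=0$ and $y=2\sin\vartheta$, this gives $q_i=2\sin(3^{i-1}\vartheta)$ for $i\ge1$, and $\partial H/\partial y=3^m\cos(3^m\vartheta)/\cos\vartheta$. Fix $1\le j\le m$. Then $2\sin(\pi/3^j)$ is a simple zero of $H(0,\cdot,0)$. By the implicit function theorem it extends continuously to a zero $y_j(z)$ of $H(0,\cdot,z)$ for small $z$.

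Evaluate the $q_i$ at $(0,y_j(z),z)$ and let $z\to0^+$. Then $q_j\to\sqrt3$, and $q_i\to0$ for $i>j$. We claim that
\begin{equation}\label{eq:asym}
q_i=\big(\tfrac13+o(1)\big)\,z^{a_i}\,q_{i-1},\qquad j<i\le m.
\end{equation}
We argue by descending induction. We have $q_{i+1}=o(1)\,q_i$: for $i=m$ this holds because $q_{m+1}=0$, and for $i<m$ it follows from~\eqref{eq:asym} for $i+1$. Hence $z^{a_i}q_{i-1}=P(q_i)-q_{i+1}=(3+o(1))\,q_i$, as claimed.

It follows that $\gamma_z$ reaches $(0,y_j(z),z)$ at a time
$$t_j(z)=\big(3^{j-m}\sqrt3+o(1)\big)\,z^{-A_j}.$$
Each $q_i$ is odd in $(x,y)$, so $\gamma_z(-t_j(z))=(0,-y_j(z),z)$. Thus the points $\gamma_z(0)$ and $\gamma_z(\pm t_j(z))$ stay bounded as $z\to0^+$. Since $A_1=1$ and $A_{j+1}>2A_j$, we have $t_1\to\infty$, and $t_{j+1}\ge t_j^2$ for small $z$.

Suppose that $N\le m$. Apply Lemma~\ref{lem:scales} to the trajectories $h\circ\gamma_z$, along a sequence $z\to0^+$. They are uniformly bounded on $[-t_1/2,t_1/2]$, and so are the $\gamma_z$, because $h$ is proper. Letting $z\to0$ for each fixed $t$, we conclude that the trajectory of $f$ through the origin is bounded. But this trajectory is $t\mapsto(3^mt,0,0)$. Hence $N\ge m+1$.

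The last assertions of the theorem follow, since homeomorphisms and maps of the form $x\mapsto(x,p(x))$ are proper, and an intertwining relation for $t\ge0$ between complete flows extends to all $t$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

If $\phi$ transforms $f$ into $F\in\cW_n$, then the cascade $\dot y=F(y)$, $\dot x=f(\phi^{-1}(y))$ is an invariant lift of $f$ by $p=\phi$. This proves item 1.

For item 2, local finiteness gives $e^{tf}x=\sum_{\lambda\in S}e^{\lambda t}P_\lambda(t,x)$, where the $P_\lambda$ are polynomial and $S$ is a finite set of eigenvalues of $\cL_f$ on $\C[x]$. Eigenfunctions whose eigenvalues are linearly independent over $\Q$ are algebraically independent, since distinct monomials in them have distinct eigenvalues. So the group generated by $S$ has a basis $\lambda_1,\dots,\lambda_r$ with $r\le n$. With $\lambda_0=-\lambda_1-\dots-\lambda_r$, each element of $S$ is a nonnegative integer combination of $\lambda_0,\dots,\lambda_r$. Therefore $\frac d{dt}e^{tf}x=G(x,t,e^{\lambda_0t},\dots,e^{\lambda_rt})$ for a polynomial map $G$. The cascade
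$$\dot x'=0,\qquad\dot\tau=1,\qquad\dot c_j=\lambda_jc_j\quad(0\le j\le r),\qquad\dot x=\operatorname{Re}G(x',\tau,c),$$
with $x'\in\R^n$ and $c_j\in\C=\R^2$, is a lift of $f$ for the initialization $x'=x$, $\tau=0$, $c_j=1$. It uses $n+1+2(r+1)\le3n+3$ real observables. \qed

\subsection{Proof of Theorem~\ref{thm:conj}}

Take an undecidable Diophantine set $\cU$ of positive integers, defined by an equation in positive integer unknowns~\cite{Mat}. Introducing unknowns for monomials reduces the equation to a quadratic system. Hence there is a $\Q$-vector space $\cV$ of symmetric rational matrices, with rows and columns indexed by $0,\dots,k$, such that
\begin{equation}\label{eq:rankone}
\nu\in\cU\iff aa^\top\in\cV\ \text{ for some }a=(1,\nu,a_2,\dots,a_k)^\top\in\Z_{>0}^{k+1}.
\end{equation}
As $\cU\neq\emptyset$, the space $\cV$ has a basis $C^0,\dots,C^d$ with $C^0_{00}=1$ and $C^j_{00}=0$ for $j\ge1$.

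\xc{The system.} Let $R=\K[v,\lambda,w]$, where each of $v,\lambda,w$ consists of variables indexed by $0,\dots,k$. The derivation $E=\sum_i\lambda_i\,\partial/\partial v_i$ of $R$ is locally nilpotent. For a matrix $C$ with entries in $\K[v]$, put
$$g[C]=\sum_{\alpha,i}C_{\alpha i}\,w_\alpha\lambda_i\prod_{j\ne i}v_j.$$
The map $C\mapsto g[C]$ is $\K[v]$-linear and injective. Let $g_0=g[C^0]$, and let $g_1,\dots,g_r$ be the polynomials
$$g[C^1],\ \dots,\ g[C^d],\quad (v_2-1)g_0,\ \dots,\ (v_k-1)g_0.$$
Adjoin variables $x_1,\dots,x_5$, $y_1,\dots,y_5$ and $\zeta_1,\dots,\zeta_r$, and write $X=x_1x_2x_3x_4x_5$. We define $f$ and $b_\nu$ by
$$
\cL_0=\sum_{i=1}^5x_i^2\frac{\partial}{\partial y_i}+XE,\qquad
\cL_f=\cL_0+\frac X{x_1}\sum_{j=1}^rg_j\frac{\partial}{\partial\zeta_j},\qquad
b_\nu=X\,v_1^{\nu-1}g_0.
$$
The field $f$ is triangular, with blocks $(x,\lambda,w)$, $(y,v)$ and $\zeta$. The variables $x,y,\zeta$ allow us to work modulo the ideal generated by $g_1,\dots,g_r$. This is the content of the next lemma, proved in Appendix~\ref{app:absorb}.

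\begin{lemma}\label{lem:absorb}
For all $h,k_1,\dots,k_r\in R$, the polynomial $X\big(Eh+\sum_{j=1}^rk_jg_j\big)$ lies in the image of $\cL_f$.
\end{lemma}

\xc{Proof of $(1)\Rightarrow(2)$.} Let $a$ be as in~\eqref{eq:rankone}, and put $h=\big(\sum_\alpha a_\alpha w_\alpha\big)\prod_iv_i^{a_i}$. Then
$$Eh=v_1^{\nu-1}\prod_{i\ge2}v_i^{a_i-1}\;g[aa^\top].$$
The matrix $aa^\top-C^0$ lies in the span of $C^1,\dots,C^d$. So $Eh\equiv v_1^{\nu-1}g_0$ modulo $(g_1,\dots,g_r)$, and Lemma~\ref{lem:absorb} gives (2).

\xc{Proof of $(2)\Rightarrow(3)\Rightarrow(4)\Rightarrow(5)$.} Call $\zeta_0$ the last variable of $(f,b_\nu)$. The elementary automorphism $\zeta_0\mapsto\zeta_0-U$ transforms $(f,b_\nu)$ into $(f,0)$. The other two implications hold by definition.

\xc{Proof of $(5)\Rightarrow(1)$.} Suppose that $\nu\notin\cU$. Let $o$ be the point at which $v_2=\dots=v_k=1$ and all other variables vanish. Let $\Phi$ be any polynomial first integral of $(f,b_\nu)$. We claim that the differential of $\Phi$ at $o$ involves only $dx$, $d\lambda$ and $dw$.

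Denote partial derivatives by subscripts, and let a bar denote restriction to $x=0$, $y=0$, $\zeta_0=\dots=\zeta_r=0$. Set $y$ and all $\zeta_j$ equal to zero in the identity $\cL_f\Phi+b_\nu\Phi_{\zeta_0}=0$. Taking the coefficients of the monomials $x_i^2$, $X/x_1$ and $X$, we obtain $\overline{\Phi_{y_i}}=0$ and
\begin{gather}
\sum_{j=1}^r\overline{\Phi_{\zeta_j}}\,g_j=0,\label{eq:coef1}\\
E\overline\Phi+v_1^{\nu-1}\,\overline{\Phi_{\zeta_0}}\,g_0+\sum_{j=1}^r\overline{\Phi_{x_1\zeta_j}}\,g_j=0.\label{eq:coef2}
\end{gather}
Grade $R$ by the degrees in $w$ and in $\lambda$. The $g_j$ have bidegree $(1,1)$, and $E$ raises bidegrees by $(0,1)$. Let $\varphi_j(v)$ be the part of bidegree $(0,0)$ of $\overline{\Phi_{\zeta_j}}$, so that $\Phi_{\zeta_j}(o)=\varphi_j(o)$.

In bidegree $(1,1)$, equation~\eqref{eq:coef1} and the linear independence of the $C^j$ give
$$\varphi_1=\dots=\varphi_d=0,\qquad\sum_{i=2}^k(v_i-1)\,\varphi_{d+i-1}=0.$$
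Differentiating the second identity with respect to $v_i$ at $o$ gives $\varphi_{d+i-1}(o)=0$. So $\Phi_{\zeta_j}(o)=0$ for all $j\ge1$. In bidegree $(0,1)$, equation~\eqref{eq:coef2} gives $\Phi_{v_i}(o)=0$ for all $i$.

It remains to prove that $\varphi_0(o)=0$. Let $-\sum_\alpha h_\alpha(v)w_\alpha$ be the part of bidegree $(1,0)$ of $\overline\Phi$. In bidegree $(1,1)$, equation~\eqref{eq:coef2} says that
\begin{equation}\label{eq:euler}
v_i\,\frac{\partial h_\alpha}{\partial v_i}=v_0\cdots v_k\;C_{\alpha i}(v)\qquad\text{for all }\alpha,i,
\end{equation}
where $C(v)\in\cV\otimes\K[v]$ and $C_{00}(v)\equiv v_1^{\nu-1}\varphi_0(v)$ modulo $(v_2-1,\dots,v_k-1)$.

If $\varphi_0(o)\ne0$, then $C_{00}(v)$ contains a monomial $\prod_iv_i^{a_i-1}$ with $a_0=1$, $a_1=\nu$ and all $a_i\ge1$. Let $c_\alpha$ be the coefficient of $\prod_iv_i^{a_i}$ in $h_\alpha$. By~\eqref{eq:euler}, the coefficient of $\prod_iv_i^{a_i-1}$ in $C(v)$ is the matrix $ca^\top$. This matrix thus lies in $\cV\otimes\K$, and $c_0\ne0$. It is symmetric, so $c=c_0a$. Hence $aa^\top\in\cV$, which contradicts $\nu\notin\cU$. The claim is proved.

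The components of an automorphism have linearly independent differentials at $o$. By the claim, at most $2k+7$ of them, the number of variables $x,\lambda,w$, can be first integrals of $(f,b_\nu)$. On the other hand, the $2k+8$ coordinates $x,\lambda,w,\zeta_0$ are first integrals of $(f,0)$. So the two ranks differ. \qed

\subsection{Proof of Corollary~\ref{cor:maps}}

The time-one map of a locally nilpotent field $F$ acts on polynomials as $\sigma=\exp\cL_F$. The operator $\sigma-\mathrm{id}$ is locally nilpotent, and $\cL_F=\log\sigma$. Hence an automorphism conjugates two such time-one maps if and only if it transforms one field into the other. If the time-one map of $F$ is triangular, local nilpotency forces $c_i=1$, and the series for $\log\sigma$ shows that $F$ is triangular. Conversely, a triangular field has a triangular time-one map once the variables are listed in the order of the blocks. The corollary now follows from Theorems~\ref{thm:pencil} and~\ref{thm:conj}. \qed

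\section{Conclusion and Future Work}

The WDG condition is easy to check in given coordinates. We have shown that, in large dimension, one cannot decide whether it holds in some coordinates, nor whether two systems satisfying it are polynomially conjugate. Already on $\R^3$, no bounded number of observables brings every super-linearizable system to this form by an invariant lift. All the systems we constructed are locally nilpotent, so these results concern normal forms and do not bear on the problem of deciding super-linearizability itself.

Several questions remain. We have not estimated the dimensions in Theorems~\ref{thm:real} and~\ref{thm:pencil}, and in view of~\cite{BEE} it would be interesting to know whether triangularizability is decidable in dimension four. Theorem~\ref{thm:lift} gives a lower bound on the number of observables that is logarithmic in the degree, and we do not know the true order of growth. Finally, our constructions do not address whether one can decide that a polynomial system is polynomially conjugate to a {\em linear} one.

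\appendix

\section{Proof of Lemma~\ref{lem:word}}\label{app:word}

We use the following case of a theorem of Mah\'e~\cite{Mahe86,Mahe90}: {\em there is an integer $c$ such that $-1$ is a sum of $c$ squares in every finitely generated commutative $\R$-algebra of Krull dimension at most two that has no real point.} (It is enough to know this for reduced algebras, since $1$ plus a nilpotent element is the square of a unit.)

Let $Z\subset\R^m$ be a finite connected simplicial complex with rational vertices and fundamental group $\Gamma$. Let $O$ be a bounded open neighborhood of $Z$ that retracts onto $Z$. By the Weierstrass theorem there is a polynomial $g$ with rational coefficients such that $g>0$ on $Z$ and $g<0$ on $\partial O$. Put $Y=O\cap\{g>0\}$. A connected set that meets $Y$, and on which $g$ does not vanish, misses $\partial O$ and therefore lies in $Y$. Choose a rational $\delta>0$ such that $Y$ contains the $\delta$-neighborhood of $Z$. These data are fixed once and for all.

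Given $w$, compute an edge loop $\ell_w:S^1\to Z$ representing it. Then compute a polynomial map $\gamma_w:\R^2\to\R^m$ with rational coefficients such that $|\gamma_w-\ell_w|<\delta$ on the unit circle $S^1$. Such a map exists by the Weierstrass theorem. It can be found by search, since both maps have computable Lipschitz bounds and so the strict inequality can be certified on a finite grid. The loops $\gamma_w|_{S^1}$ and $\ell_w$ are homotopic in $Y$ along straight segments. Since $Y$ retracts onto $Z$,
\begin{equation}\label{eq:null}
w=1\text{ in }\Gamma\iff\gamma_w|_{S^1}\text{ is null-homotopic in }Y.
\end{equation}
Let $\Sigma_w$ be the following equation in the unknowns $\zeta=(\zeta_1,\dots,\zeta_m)$, $h_1$, $h_2$ and $\rho_1,\dots,\rho_c$:
$$g\big(\gamma_w(\theta_1,\theta_2)+\theta_3\zeta\big)\,h_1+(1-\theta_1^2-\theta_2^2-\theta_3^2)\,h_2=1+\rho_1^2+\dots+\rho_c^2.$$
Its degree in the unknowns is at most $\deg g+1$.

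\xc{Proof of item 1.} Let $w=1$. The map $\gamma_w$ sends a thin annulus along $S^1$ into $Y$. By~\eqref{eq:null}, there is a continuous map $G$ from the closed unit disc to $Y$ that equals $\gamma_w$ near $S^1$. The function $(G-\gamma_w)(\theta_1,\theta_2)/\theta_3$, extended by zero on the equator, is continuous on the unit sphere $S^2$. Approximate it uniformly by a polynomial map $\zeta$. For a close enough approximation, $\gamma_w+\theta_3\zeta$ maps $S^2$ into the open set $Y$. The algebra
$$\R[\theta]\big/\big(g(\gamma_w+\theta_3\zeta),\ 1-\theta_1^2-\theta_2^2-\theta_3^2\big)$$
then has no real point and has dimension at most two. Mah\'e's theorem provides polynomials $\rho_i,h_1,h_2$ solving $\Sigma_w$.

\xc{Proof of item 2.} Given a continuous solution, the equation shows that $g(\gamma_w+\theta_3\zeta)$ has no zero on $S^2$. The image of $S^2$ under $\gamma_w+\theta_3\zeta$ is connected and contains $\gamma_w(S^1)\subset Y$, so it lies in $Y$. The upper hemisphere gives a null-homotopy of $\gamma_w|_{S^1}$ in $Y$, and $w=1$ by~\eqref{eq:null}. \qed

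\section{Proof of Lemma~\ref{lem:absorb}}\label{app:absorb}

Put $\Delta=\sum_ix_i^2\,\partial/\partial y_i$ and $\tau_i=y_i/x_i^2$. Then $\cL_0=\Delta+XE$, and $\Delta=\sum_i\partial/\partial\tau_i$ in the variables $(x,\tau)$. For $e\in\{0,1\}$ and $j\ge1$, consider the monomials
$$x_1^e\,X^j\,\tau_1^{\mu_1}\cdots\tau_5^{\mu_5},\qquad 0\le\mu_i\le d_i,$$
where $d_1=\lfloor(j+e)/2\rfloor$ and $d_2=\dots=d_5=\lfloor j/2\rfloor$. They all belong to $\K[x,y]$. Let $\cM^e_j$ be the span of those with $\sum_i\mu_i=j$, and $\cN^e_j$ the span of those with $\sum_i\mu_i=j-1$. Directly from the definitions,
\begin{equation}\label{eq:incl}
X\cM^e_j\subset\cN^e_{j+1},\qquad (X/x_1)\,\cM^1_j\subset\cN^0_{j+1}.
\end{equation}

\head{Claim 1.} If $j+e\ge2$, then $\Delta$ maps $\cM^e_j$ onto $\cN^e_j$.

The polynomials in $\tau_i$ of degree at most $d_i$ form an $\mathfrak{sl}_2$-module with lowering operator $\partial/\partial\tau_i$, in which $\tau_i^{\mu}$ has weight $2\mu-d_i$. In the tensor product of these five modules, the lowering operator is $\Delta$. The spaces $\cM^e_j$ and $\cN^e_j$ correspond to the weight spaces of weights $\ell+2$ and $\ell$, where $\ell=2(j-1)-\sum_id_i$. In a finite-dimensional $\mathfrak{sl}_2$-module, the lowering operator maps onto every weight space of negative weight. For $j\ge2$ we have $\sum_id_i\ge5(j-1)/2>2(j-1)$, so $\ell<0$. For $j=e=1$ we have $\ell=-1$. This proves the claim.

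\head{Claim 2.} If $j+e\ge2$, then $\cN^e_jR\subset\cL_0\big(\sum_{l\ge j}\cM^e_lR\big)$.

Let $q\in\cN^e_j$ and $\rho\in R$. By Claim 1, $q=\Delta p$ with $p\in\cM^e_j$. Then
$$q\rho=\cL_0(p\rho)-(Xp)\,E\rho,$$
and $Xp\in\cN^e_{j+1}$ by~\eqref{eq:incl}. The claim follows, for all $j$ at once, by induction on the least $i$ such that $E^i\rho=0$.

\vspace{.1cm}
We can now prove the lemma. For each $j$ we have $\cL_0(x_1k_j)=x_1X\,Ek_j\in\cN^1_1R$. By Claim 2 with $e=1$, there is
$$\tilde k_j\in x_1k_j+\sum_{l\ge1}\cM^1_lR\qquad\text{with}\qquad\cL_0\tilde k_j=0.$$
Using the second inclusion in~\eqref{eq:incl}, we find
$$\cL_f\Big(h+\sum_{j=1}^r\tilde k_j\zeta_j\Big)=X\,Eh+\frac X{x_1}\sum_{j=1}^r\tilde k_jg_j\ \in\ X\Big(Eh+\sum_{j=1}^rk_jg_j\Big)+\sum_{l\ge2}\cN^0_lR.$$
By Claim 2 with $e=0$, every element of the last sum equals $\cL_0V$ for some $V\in R[x,y]$, and $\cL_0V=\cL_fV$. The lemma follows. \qed

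\end{document}
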